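# Real Block-wise Toeplitz Chains of Optimal and Near-Optimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise Toeplitz adaptation (ToPA) describes a weight update by a chain of $n\times n$ matrices, each a $p\times p$ array of $m\times m$ Toeplitz blocks. Its expressiveness theorem uses complex factors: $\lfloor m/2\rfloor+1$ suffice generically, and $2m+5$ always suffice. We prove that $\lceil m/2\rceil+1$ factors suffice generically, $\lceil m/2\rceil+2$ for every invertible matrix, and $\lfloor m/2\rfloor+4$ for every matrix, with **real factors for real targets**. For even $m$, the first bound is exactly optimal and the second is within one factor of optimal. For odd $m$, the complex generic count can fail over the reals. The results include ordinary Toeplitz matrices ($p=1$).

## 1 Introduction

Products of structured matrices give dense linear maps with few parameters per factor. ToPA, introduced by Li et al. [1], adapts a pretrained weight $W_0$ to $W_0(I+T_1\cdots T_r)$, where the $T_j$ are block-wise Toeplitz. The design rests on a factorization theorem that extends the work of Ye and Lim [2].

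That theorem leaves two gaps. Its factors are **complex**, whereas network weights are real. Its worst-case length is also **about four times** the lower bound from counting parameters. This raises a question:

> *Can real chains attain the length that the parameter count predicts?*

For even $m$ we show that they do, outside a proper algebraic subset. For every $m$ and every target, the excess is at most three.

| Target | Li et al. [1], over $\mathbb C$ | This paper, over $\mathbb R$ or $\mathbb C$ |
|---|---|---|
| generic | $\lfloor m/2\rfloor+1$ | $\lceil m/2\rceil+1$ |
| invertible | $2\lfloor m/2\rfloor+2$ | $\lceil m/2\rceil+2$ |
| arbitrary | $4\lfloor m/2\rfloor+5$ | $\lfloor m/2\rfloor+4$ |

Our contributions are:

- We determine the **exact generic length over $\mathbb R$** for all even $m$ and all $p$.
- We determine the **worst-case length up to an additive three**, and up to one for invertible matrices when $m$ is even.
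- We give an open set of real $3\times3$ matrices on which the complex generic count fails.

## 2 Preliminaries

### 2.1 Chain Length

Let $n=mp$ with $m\ge2$, and let $\mathbb K\in\{\mathbb R,\mathbb C\}$. Write $\ell_{\mathbb K}(A)$ for the least number of block-wise Toeplitz matrices over $\mathbb K$ whose product is $A$. *Generic* means outside a proper algebraic subset.

We regroup coordinates so that a vector is $(\xi_0,\dots,\xi_{m-1})$ with $\xi_l\in\mathbb K^p$, and call the $p$ components *channels*. The factors then have the form $(t_{l-h})_{h,l}$ with $p\times p$ blocks $t_j$. From now on, *row*, *column* and *diagonal* refer to these blocks.

### 2.2 The Dominance Argument and its Limitations

The proofs in [1, 2] find one point where multiplication has surjective differential. Over $\mathbb C$ this gives a dense image. Over $\mathbb R$ it gives only an image with interior. Those proofs then pay for two generic chains to reach invertible matrices, and four to reach singular ones. We instead construct one chain adapted to the target.

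## 3 Methodology

### 3.1 Toeplitz Matrices in the Fourier Basis

Fix $\varphi\in\{1,-1\}$ and call the roots of $z^m=\varphi$ *nodes*. Let $F=(a^lI_p)_{a,l}$, where $a$ is a node and $0\le l<m$. For distinct nodes put $K_{ac}=c/(a-c)$. Let $\mathcal L$ be the space of matrices with arbitrary diagonal and
$$L_{ac}=(d_a-d_c)K_{ac}\qquad(a\ne c).$$
The $p\times p$ matrices $d_c$ are *generators* of $L$. The following is a form of the classical Toeplitz–Loewner correspondence [5, 6].

**Lemma 3.1.** *Conjugation by $F$ maps the complex block-wise Toeplitz matrices onto $\mathcal L$.*

We work in this basis. A matrix comes from a real one exactly when $M_{\bar a\bar c}=\overline{M_{ac}}$. We call a node-indexed object *real* if it has this symmetry, and when $\mathbb K=\mathbb R$ all factors and parameters are taken real. Our formulas respect the symmetry.

Two facts justify the choices we make. Real points are Zariski dense in a conjugation-stable linear space. A linear surjection commuting with conjugation has a linear right inverse that also commutes with it.

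A *cell* is an orbit of nodes under conjugation, so it is a *pair* $\{a,\bar a\}$ or a *singleton*. A *$B$-row operation* agrees with the identity outside the rows $B$. A diagonal matrix *lives on* $B$ if its other diagonal blocks are $I$.

### 3.2 A Naive Elimination

One row of a member of $\mathcal L$ can be prescribed freely. This suggests Gauss–Jordan elimination with one row per factor, and hence about $m$ factors. Two rows cannot be prescribed freely, because they share their generators. We obtain the missing parameters from the diagonal of the neighboring factor.

### 3.3 Two Rows per Factor

Let $B$ be a cell, let $B'$ be another cell or empty, and let $\delta\in\{0,1\}$. Define $\mathcal G_\delta(B,B')$ to consist of the matrices with arbitrary diagonal whose only other nonzero blocks have the form
$$
\begin{aligned}
G_{ac}&=(d_a-d_c)K_{ac} &&(a\in B,\ c\notin B',\ c\ne a),\\
G_{ab}&=-e_bK_{ab} &&(a\in B,\ b\in B'),\\
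G_{bc}&=\delta\,e_bK_{bc} &&(b\in B',\ c\notin B').
\end{aligned}
$$
Define $\mathcal H(B)$ by taking members of $\mathcal L$ and erasing the off-diagonal blocks in the columns $B$. A subscript, as in $\mathcal H_J(B)$, restricts the index set to $J$.

A matrix function on a compact set is an *$r$-limit* if it is a uniform limit of products of $r$ continuous $\mathcal L$-valued functions. List the cells as $B_1,\dots,B_k$, and put $B_0=\varnothing$ and $J_j=B_1\cup\dots\cup B_j$.

**Lemma 3.2.** *If $H\in\mathcal H(B_k)$ and $G_j\in\mathcal G_{\delta_j}(B_j,B_{j-1})$ vary continuously, then $HG_k\cdots G_1$ is a $(k+1)$-limit.*

For rows $E$ indexed by a pair $B=\{a,\bar a\}$, put
$$E^\circ_{uc}=E_{uc}/K_{uc},\qquad E^\circ_{uu}=0,\qquad g_c(E)=(E^\circ_{ac}-E^\circ_{\bar ac})/\mathrm i .$$
We use $E^\circ$ for singletons too. We write $\sigma E$ for the result of multiplying the rows $u\in B$ on the left by invertible blocks $\sigma_u$.

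**Lemma 3.3.** *Let $E$ be a $B$-row operation. If $B$ is a singleton, then $E\in\mathcal G_0(B,B')$. If $B$ is a pair, suppose $g_b(E)=0$ on $B'$ and every other $g_c(E)$ is invertible. Then $E=G\Delta$, where $\Delta$ is invertible and diagonal, and $G\in\mathcal G_0(B,B')$ has $G_{bb}=I$ and $e_b=-E^\circ_{ab}$ on $B'$.*

Diagonal matrices between factors of type $\mathcal G_0$ cost nothing. Indeed, consider
$$H\Delta_kG_k\Delta_{k-1}\cdots G_2\Delta_1,\qquad H\in\mathcal H(B_k),\quad G_j\in\mathcal G_0(B_j,B_{j-1}). \tag{1}$$
The part of $\Delta_j$ living on $B_j$ is absorbed by the factor on its left. For $j\ge2$, the remaining part is absorbed by $G_j$. Only a final diagonal matrix living outside $B_1$ survives. We call this *absorption*.

### 3.4 From Limits to Exact Products

**Lemma 3.4.** *If continuous maps converge uniformly to the identity near a point of a manifold, that point lies in the image of one of them. In particular, if $A\mapsto A$ is an $r$-limit near $A_0$, then $\ell_{\mathbb K}(A_0)\le r$.*

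## 4 Theoretical Analysis

### 4.1 Compositional Expressiveness

**Theorem 4.1.** *Let $m\ge2$, $p\ge1$, $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $A\in\mathbb K^{n\times n}$.*

1. *For generic $A$, $\ \ell_{\mathbb K}(A)\le\lceil m/2\rceil+1$.*
2. *For every invertible $A$, $\ \ell_{\mathbb K}(A)\le\lceil m/2\rceil+2$.*
3. *For every $A$, $\ \ell_{\mathbb K}(A)\le\lfloor m/2\rfloor+4$.*

The main obstacle is the condition $g_b=0$ in Lemma 3.3, which recurs at every step. For generic targets and even $m$, the extra blocks of $\mathcal G_1$ enforce it without another factor. In the other cases, the leftmost factor enforces all these conditions together.

### 4.2 Optimality

**Proposition 4.2.** *Generic matrices have $\ell_{\mathbb K}(A)\ge\lfloor m/2\rfloor+1$. For $m=3$ and $p=1$, a nonempty Euclidean-open set of real matrices has $\ell_{\mathbb R}(A)\ge3$.*

The first assertion is the dimension bound of [1, 2]. The second shows that, over $\mathbb R$, the ceiling in Theorem 4.1(1) cannot be replaced by a floor. Together with the theorem, the dimension bound gives the following.

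**Corollary 4.3.** *For even $m$, a generic real matrix has length exactly $m/2+1$. The largest length of an invertible matrix, over either field, is $m/2+1$ or $m/2+2$.*

For example, take $n=4096$ and $p=16$. The generic real length is 129, and 132 real factors always suffice. The guarantee in [1] is 517 complex factors.

## 5 Related Work

### 5.1 Toeplitz Factorization

Ye and Lim [2] proved the complex bounds for $p=1$ and conjectured that the generic length always suffices. Li et al. [1] extended the bounds to all $p$. García-Marco, Márquez-Corbella and Seco [3] refuted the conjecture at $n=3$, and obtained worst-case bounds of 4 and 9 for $n=3$ and $n=4$. Ju and Kim [4] study limits of structured products and record $2n+5$ as the general upper bound.

### 5.2 Other Structured Methods

The change of basis in Lemma 3.1 comes from the work of Fiedler [5] and of Gohberg, Kailath and Olshevsky [6]. Using generic Toeplitz multipliers to make minors nonzero is an idea of Kaltofen and Saunders [7]. Our low-rank members of $\mathcal L$ are instances of the classical link between Loewner matrices and rational functions [8]. Huhtanen and Perämäki [9] treat the related factorization into circulant and diagonal matrices. We prove all the structured-matrix facts that we use.

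## 6 Conclusion

In the Fourier basis, a Toeplitz chain can eliminate two block rows per factor. This gives the exact generic real length for even $m$, and bounds every length by the dimension bound plus three.

# Appendix

## A Proof

### A.1 Proof of Lemmas 3.1–3.4

**Lemma 3.1.** Let $Z$ be multiplication by $z$ modulo $z^m-\varphi$, and let $X=\operatorname{diag}(aI_p)$. Then $FZ=XF$. For a block-wise Toeplitz $T$, the matrix $ZT-TZ$ is supported on the first row and last column. The first column of $F$ consists of identities, and the last row of $F^{-1}$ is $(cI/(m\varphi))_c$.

Hence $L=FTF^{-1}$ satisfies $(a-c)L_{ac}=c\,d_a+w_c$ for some blocks $d_a,w_c$. Setting $a=c$ gives $w_c=-c\,d_c$, so $L\in\mathcal L$. Both spaces have dimension $(2m-1)p^2$. ∎

**Lemma 3.2.** Put $\varepsilon_1=\varepsilon$ and $\varepsilon_j=\varepsilon^{1-\delta_j}\varepsilon_{j-1}$. Let $D_j$ live on $B_j$ with value $\varepsilon_jI$, and let $D_0=I$.

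From the parameters of $G_j$, form $L_j\in\mathcal L$ with generators $\varepsilon_jd_c$ outside $B_{j-1}$ and $(\varepsilon_j/\varepsilon_{j-1})e_b$ on $B_{j-1}$. Choose its diagonal so that $D_j^{-1}L_jD_{j-1}$ has the diagonal of $G_j$. For $a\in B_j$, $b\in B_{j-1}$ and $c\notin B_{j-1}$, the off-diagonal blocks $(a,c)$, $(a,b)$, $(b,c)$ of this matrix are
$$(d_a-d_c)K_{ac},\qquad(\varepsilon_{j-1}d_a-e_b)K_{ab},\qquad(\varepsilon^{1-\delta_j}e_b-\varepsilon_jd_c)K_{bc}.$$
The other off-diagonal blocks are $O(\varepsilon_j)$. Thus $D_j^{-1}L_jD_{j-1}\to G_j$ uniformly as $\varepsilon\to0$.

Give $L_{k+1}$ the generators of $H$ and the diagonal of $HD_k^{-1}$. Then $L_{k+1}D_k\to H$, and the $D_j$ cancel in the product. ∎

**Lemma 3.3.** The singleton case is immediate. For a pair, put $\Delta_b=I$ on $B'$. Elsewhere put $\Delta_c=g_c(E)$ and
$$d_c=-\tfrac12(E^\circ_{ac}+E^\circ_{\bar ac})\Delta_c^{-1}.$$
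Then $d_a=\mathrm iI/2$ and $d_{\bar a}=-\mathrm iI/2$. Therefore $d_u-d_c=E^\circ_{uc}\Delta_c^{-1}$ for $u\in B$, and $G=E\Delta^{-1}$ has the stated form. ∎

**Lemma 3.4.** In a chart, take a closed ball of radius $\varrho$ about the point $\omega_0$, and a map with $|\Phi(\omega)-\omega|\le\varrho$ on it. By Brouwer's theorem, $\omega\mapsto\omega_0+\omega-\Phi(\omega)$ has a fixed point. At that point $\Phi(\omega)=\omega_0$. ∎

### A.2 Proof of Theorem 4.1(1) for Even $m$

For $m=2$, work in the original basis and take $T=\begin{pmatrix}0&A_{12}\\A_{21}&0\end{pmatrix}$. It is generically invertible, and both diagonal blocks of $AT^{-1}$ equal $I$. So two factors suffice.

Now let $m=2k\ge4$ and $\varphi=-1$. All $k$ cells are pairs. Let $\mathcal P_j$ be the algebra of matrices whose rows outside $B_2\cup\dots\cup B_j$ have no off-diagonal blocks.

**Step 1: the interior of the chain.** For a pair $B$ and blocks $\lambda_u,M_u$ ($u\in B$), let $N(\lambda,M)$ be the $B$-row operation with
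$$N_{uu}=\lambda_u,\qquad N_{u\bar u}=0,\qquad N_{uc}=M_u\lambda_uK_{uc}\quad(c\notin B).$$
Right multiplication by $N$ preserves $\mathcal H(B)$, since it only changes the generators and diagonal blocks on $B$. We also have the following for pairs $B,B'$, with $N$ now a $B'$-row operation:
$$G\in\mathcal G_0(B,B'),\quad G_{bb}=I,\ e_b=M_b\ (b\in B')\quad\Longrightarrow\quad GN(\lambda,M)\in\mathcal G_1(B,B'). \tag{2}$$
Indeed, $K_{ab}K_{bc}=K_{ac}(K_{ab}-K_{cb})$. So the product has parameters $M_b\lambda_b$ in place of $e_b$, and $d_c-\sum_bM_b^2\lambda_bK_{cb}$ in place of $d_c$.

We claim that a generic $P\in\mathcal P_k$ factors as
$$P=N\,G_k\cdots G_2\,\Delta, \tag{3}$$
where $N$ is a $B_k$-row operation of the above form, $G_j\in\mathcal G_1(B_j,B_{j-1})$ for $j\ge3$, $G_2\in\mathcal G_0(B_2,B_1)$, and $\Delta$ is diagonal. The factors are rational in $P$ and real when $P$ is real.

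We use a recursion. Its input is $P\in\mathcal P_j$ and blocks $M$ on $B=B_j=\{a,\bar a\}$. It starts at $j=k$ with $M_a=\mathrm iI$ and $M_{\bar a}=-\mathrm iI$.

Replace the rows $B$ of $P$ by identity rows to obtain $P'$. Then $E=PP'^{-1}$ is a $B$-row operation. Solve the square linear system $g_b(\sigma E)=I$ ($b\in B_{j-1}$) for $\sigma_a,\sigma_{\bar a}$, and set
$$\kappa=(\sigma_aM_a\sigma_a^{-1}-\sigma_{\bar a}M_{\bar a}\sigma_{\bar a}^{-1})/\mathrm i,\qquad \lambda_u=(\kappa\sigma_u)^{-1},\qquad N=N(\lambda,M).$$
For $u\in B$ and $c\notin B$ we have $(N^{-1}E)^\circ_{uc}=\lambda_u^{-1}E^\circ_{uc}-\lambda_u^{-1}M_u\lambda_u$. Consequently
$$g_c(N^{-1}E)=\begin{cases}\kappa\,(g_c(\sigma E)-I),&c\notin B,\\ \kappa\,g_c(\sigma E),&c\in B.\end{cases}$$
This vanishes on $B_{j-1}$. If the other values are invertible, Lemma 3.3 gives $P=NG(\Delta P')$ with $\Delta P'\in\mathcal P_{j-1}$. Continue with this matrix and with $M_b=e_b$. The recursion ends at a diagonal matrix, and (2) gives (3). Uniqueness of $\sigma$ shows that it preserves reality.

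It remains to show that the recursion is defined somewhere. Take all blocks scalar. We prove by induction on $j$ that, given $M_a\ne M_{\bar a}$ and any nonzero diagonal entries in the rows outside $B_2\cup\dots\cup B_j$, some invertible $P$ works. The case $j=1$ is trivial.

For $j\ge2$, we have $\kappa=(M_a-M_{\bar a})/\mathrm i\ne0$. A generic $E$ is invertible and gives a unique $\sigma$, with nonzero entries. Since $\sigma$ depends only on the columns $B_{j-1}$, the remaining $g_c(N^{-1}E)$ are generically nonzero. Also
$$e_b-e_{\bar b}=-\lambda_a^{-1}(E^\circ_{ab}-E^\circ_{a\bar b})\ne0 .$$
Fix such an $E$, which fixes $\Delta$, and choose $\Delta P'$ by induction. This proves the claim.

**Step 2: the two ends.** Let $\mathcal R$ be the space formed by the rows $B_1$ of members of $\mathcal L$. For $x\in\mathcal R$, let $G(x)\in\mathcal G_0(B_1,\varnothing)$ be the row operation with rows $x$.

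Consider triples $(A,x,H)$ with $H\in\mathcal H(B_k)$ and $A,G(x),H$ invertible, such that
$$P=H^{-1}AG(x)^{-1}\in\mathcal P_k .$$
They form an irreducible variety, because $(P,x,H)$ ranges over an open subset of a linear space. The condition is equivalent to $P^{-1}\in\mathcal P_k$. This says that, for $u\in B_1$,
$$(x_uA^{-1})_c=0\quad(c\in B_k), \tag{4}$$
$$(x_uA^{-1}H)_c=0\quad(c\notin B_k,\ c\ne u). \tag{5}$$
System (4) is linear in $x$, and system (5) is linear in $H$. We check that each has full row rank at some triple.

*System (4).* Write $B_k=\{c,\bar c\}$. Take $P=H=I$, and let $x$ have identity diagonal and sole nonzero generator $d_{\bar c}=I$. Test on an element of $\mathcal R$ with generators $d'$ and diagonal $\lambda'$. The output at $(u,c)$ is $(d'_u-d'_c)K_{uc}$. The output at $(u,\bar c)$ contains $\lambda'_uK_{u\bar c}$, and $\lambda'_u$ occurs nowhere else. All outputs can therefore be prescribed.

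*System (5).* Write $B_1=\{a,\bar a\}$. Take $P=G(x)=I$ and $A=H=I+\eta H_0$, where $H_0\in\mathcal H(B_k)$ has zero diagonal and sole nonzero generator $d_a=I$. Test on an element with generators $d'$ vanishing on $B_1$ and diagonal $\lambda'/\eta$. Up to $O(\eta)$, the outputs at $(a,c)$, $(\bar a,c)$, $(a,\bar a)$, $(\bar a,a)$, where $c\notin B_1\cup B_k$, are
$$-(d'_c+\lambda'_c)K_{ac},\qquad-d'_cK_{\bar ac},\qquad-\lambda'_{\bar a}K_{a\bar a},\qquad\lambda'_aK_{\bar aa}.$$
The map is onto for small $\eta\ne0$.

**Step 3: conclusion.** Call a triple *good* if both systems have full row rank and (3) is defined. By irreducibility, good triples exist.

Where the ranks are full, the solutions of (4) form a vector bundle over the matrices $A$, and those of (5) form a vector bundle over the pairs $(A,x)$. Good triples are Zariski open in the second bundle. Bundle projections are open, so a generic $A$ belongs to a good triple.

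For such an $A$, the possible $x$ form a nonempty Zariski-open subset of a linear space. Given $x$, so do the possible $H$. If $A$ is real, both can therefore be chosen real. By constancy of rank, they extend continuously to nearby $A$. Finally,
$$A=(HN)\,G_k\cdots G_2\,\Delta\,G(x).$$
Absorb $\Delta$ into $G_2$ and $G(x)$. Lemmas 3.2 and 3.4 give $\ell_{\mathbb K}(A)\le k+1$. ∎

### A.3 Auxiliary Lemmas

We first construct the rightmost factor. View a vector as $p$ polynomials of degree below $m$, one per channel. Given numbers $\nu_s$ and polynomials $f_{st}$ of degree below $m$, let $S$ act from channel $t$ to channel $s$ as multiplication by
$$(z-\nu_s)f_{st}(z)\quad\text{modulo } z^m-\nu_s^m .$$
This matrix is block-wise Toeplitz, and its entries are real polynomials in the parameters. We assume $\nu_s\ne0$ and $\nu_s^m\ne\varphi$. Let $x_c$ denote its rows in the Fourier basis.

**Lemma A.1.** *Given $r<m$ nodes and a subspace $W$ of dimension $rp$, the corresponding rows $x_c$ are jointly injective on $W$ for generic $(\nu,f)$.*

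*Proof.* One example suffices. Let $\omega=e^{2\pi\mathrm i/m}$. At $\nu_s\omega^h$, channel $s$ of $S\xi$ has the value $\zeta_{sh}\cdot\xi(\nu_s\omega^h)$. Here $\zeta_{s0}=0$, and the other covectors $\zeta_{sh}$ are arbitrary. Put $\zeta_{sh}=0$ for $h>r$.

By Lagrange interpolation, the values at the given nodes arise from these $r$ values through a scaled Cauchy matrix, which is invertible. So we need the $rp$ functionals $\zeta_{sh}\cdot\xi(\nu_s\omega^h)$, $1\le h\le r$, to be independent on $W$. Choosing them for one $s$ at a time, it suffices to make $r$ functionals $\zeta_h\cdot\xi(\nu\omega^h)$ independent on any given $r$-dimensional space.

Take $\zeta_h=(\nu^{mt}2^{th})_{t=0}^{p-1}$. On $z^l$ in channel $t$, the $h$-th functional equals $\nu^{mt+l}(2^t\omega^l)^h$. Expand the determinant by Cauchy–Binet. Every Vandermonde factor is nonzero, because the numbers $2^t\omega^l$ are distinct and nonzero. Among the nonzero Plücker coordinates of the subspace, the echelon pivots uniquely minimize the sum of the weights $mt+l$. Thus the determinant is a nonzero polynomial in $\nu$. ∎

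Say that rows $Y$, indexed by $J_j$, are in *general position* with $x$ if any $m$ rows chosen among $Y_c$ ($c\in J_j$) and $x_c$ ($c\notin B_1$) form an invertible matrix.

If $Y$ has full row rank, Lemma A.1 provides a real $S$ for which this holds. We can also make $S$ injective on $\ker Y_a$ for each $a\in B_1$. Since channel $s$ of $S\xi$ vanishes at $\nu_s$, we have $\operatorname{rank}S\le n-p$. Hence $\ker S$ has dimension $p$, and each such $Y_a$ is invertible on it. We call this $S$ *adapted* to $Y$.

**Lemma A.2.** *Suppose $\dim\ker S=p$. Let $Q$ vary continuously, with rows $x_c$ outside $B_1$, and with each row $Q_a$ ($a\in B_1$) invertible on $\ker S$. Then a product (1) with continuous factors, multiplied on the right by $Q$, is a $(k+2)$-limit.*

*Proof.* Let $\Pi$ evaluate channel $s$ at $\nu_s$, so that $\Pi S=0$. Let $\Gamma$ be the $n\times p$ matrix whose $s$-th scalar column is $(\nu_s^{-l})_l$ in channel $s$. Then $\Gamma\Pi$ is block-wise Toeplitz. In the Fourier basis,
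$$\Gamma_a=\operatorname{diag}_s\frac{\kappa_s}{\nu_s-a},\qquad \kappa_s=\nu_s(1-\varphi\nu_s^{-m})\ne0 .$$

Any rows indexed by $B_1$ can be written as $\Gamma_at+L_a$, with a common row $t$ and $L\in\mathcal L$. This is clear for a singleton. For a pair, we must prescribe $\Gamma_a^{-1}L_a-\Gamma_{\bar a}^{-1}L_{\bar a}$. Take $d_a=d_{\bar a}=0$. The diagonal of $L$ controls the blocks in $B_1$. In block $c\notin B_1$, the generator $d_c$ has the invertible coefficient
$$-\operatorname{diag}_s\frac{c(\nu_s-c)}{\kappa_s}\Big(\frac1{a-c}-\frac1{\bar a-c}\Big).$$

Let $U$ be a basis matrix of $\ker S$, and choose $t_0$ with $t_0U=I$. Let $\Sigma$ live on $B_1$ with $\Sigma_a=\Gamma_a(Q_aU)^{-1}$. The row $\Sigma_aQ_a-\Gamma_at_0$ vanishes on $\ker S$, so it is a left multiple of $S$. The preceding paragraph now gives
$$\Sigma_aQ_a=\Gamma_at+L_aS\qquad(a\in B_1)$$
for continuous $t$ and $L$. Choose $S_1\in\mathcal L$, linearly in $t$, with $\Pi S_1=t$. Upper triangular Toeplitz blocks suffice, since the resulting equations are unitriangular.

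Write $Q=\Sigma^{-1}(\Sigma Q)$ and apply absorption. This leaves $\Delta\Sigma Q$ at the right end, with $\Delta$ living outside $B_1$. Let $G_1\in\mathcal G_0(B_1,\varnothing)$ have rows $\eta^{-1}\Gamma_a\Pi+L_a$ on $B_1$ and agree with $\Delta$ elsewhere. Then
$$G_1(S+\eta S_1)=\Delta\Sigma Q+O(\eta).$$
Apply Lemma 3.2 and let $\eta\to0$. ∎

The next lemma extends the leftmost factor by one cell while enforcing $g_b=0$.

**Lemma A.3.** *Put $J=J_j$, $B'=B_j$ and $B=B_{j+1}$. Let $H'(Y)\in\mathcal H_J(B')$ be invertible and smooth in rows $Y$ near $Y_0$. Let $C=(C_{ac})_{a\in B,c\in J}$ and invertible multipliers $\sigma$ vary near given values. If $B$ is a pair, assume $g_b(\sigma C)$ is invertible on $B'$.*

*On a smaller neighborhood there are smooth rows $\tilde Y$, as close to $Y_0$ as desired, and a smooth invertible matrix*
$$H=\begin{pmatrix}L&0\\H_{B,J}&I\end{pmatrix}\in\mathcal H_{J\cup B}(B)$$
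*with these properties:*

- *$L^{-1}Y=D\,H'(\tilde Y)^{-1}\tilde Y$, where $D$ is invertible, diagonal and lives on $B'$.*
- *If $B$ is a pair and $E=CL-H_{B,J}$, then $g_c(\sigma E)$ vanishes on $B'$ and is invertible on $J\setminus B'$.*

*Proof.* Treat $\tilde Y$ and blocks $h_b$ ($b\in B'$) as unknowns, and write $H'=H'(\tilde Y)$. Give $L\in\mathcal L_J$ the generators and diagonal of $H'$, except that $L_{bb}=H'_{bb}h_b/\varepsilon$. With $D_b=\varepsilon h_b^{-1}$ we have $LD=H'+O(\varepsilon)$. The first property becomes
$$(LD)H'^{-1}\tilde Y=Y,$$
which reads $\tilde Y=Y$ at $\varepsilon=0$.

For a singleton $B$, fix $h_b=I$ and give the new node generator zero. For a pair, take $d_a=\mathrm i\sigma_a^{-1}/(2\varepsilon)$ and $d_{\bar a}=-\mathrm i\sigma_{\bar a}^{-1}/(2\varepsilon)$. Then
$$\varepsilon g_c(\sigma E)=\begin{cases}g_c(\sigma C)H'_{cc}h_c-I+O(\varepsilon),&c\in B',\\-I+O(\varepsilon),&c\in J\setminus B'.\end{cases}$$
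The required equations are smooth at $\varepsilon=0$. There they have a solution with invertible $h_b$, and their Jacobian in the unknowns is block triangular and invertible. Apply the implicit function theorem and fix a small $\varepsilon>0$. ∎

Write $[Y;x]$ for the square matrix obtained by completing $Y$ with the rows $x_c$ at the missing nodes.

**Lemma A.4.** *Let $Y_0$, indexed by $J_j$, be in general position with any fixed rows $x$. Near $Y_0$ there is a smooth invertible $H\in\mathcal H_{J_j}(B_j)$ such that*
$$[H^{-1}Y;x]=\Delta_jG_j\Delta_{j-1}\cdots G_2\Delta_1Q .$$
*All factors are smooth, the $\Delta_l$ are invertible and diagonal, and $G_l\in\mathcal G_0(B_l,B_{l-1})$. The matrix $Q$ has rows $x_c$ outside $B_1$, and its rows in $B_1$ are as close to those of $Y_0$ as desired.*

*Proof.* For $j=1$, take $H=\Delta_1=I$. To pass from $J=J_j$ to $J\cup B$ with $B=B_{j+1}$, expand
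$$Y_a=\sum_{c\in J}C_{ac}Y_c+\sum_{c\notin J}C_{ac}x_c\qquad(a\in B).$$
Every $C_{ac}$ is invertible, because exchanging the corresponding row for $Y_a$ leaves an invertible matrix.

If $B$ is a pair, choose conjugate nonzero scalars $\sigma_a,\sigma_{\bar a}$ making every $g_c(\sigma C)$ invertible. Only finitely many ratios are excluded. For a singleton take $\sigma=I$.

Apply Lemma A.3 to the map $H'$ given by induction. Extend its $E$ to a $B$-row operation by setting $E_{ac}=C_{ac}$ for $c\notin J$. Then
$$[H^{-1}Y;x]=E\,D\,[H'(\tilde Y)^{-1}\tilde Y;x].$$
Lemma 3.3 applies to $\sigma E$ and completes the induction. ∎

### A.4 Proof of Theorem 4.1(1) for Odd $m$, and of Theorem 4.1(2)

Take $\varphi=-1$, so there are $k=\lceil m/2\rceil$ cells.

For odd $m$, let $B_1=\{-1\}$ and let the $x_c$ be the identity rows. A generic $A$ has all block minors invertible, as the example of a Cauchy matrix tensored with $I_p$ shows. Lemma A.4 therefore applies with $j=k$. Its $Q$ is a row operation on a singleton, so $Q\in\mathcal G_0(B_1,\varnothing)$. Absorption and Lemmas 3.2 and 3.4 give $k+1$ factors.

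For any $m$ and any invertible $A$, choose $S$ adapted to $A$. By Lemmas A.4 and A.2, the identity map near $A$ is a $(k+2)$-limit. Lemma 3.4 gives $k+2$ factors. ∎

### A.5 Proof of Theorem 4.1(3)

If $\operatorname{rank}A<p$, write $A=UW$ with $U$ of size $n\times p$. In the original basis, take a factor with first column $U$, a factor whose only nonzero block is $I$ in the upper right corner, and a factor with last row $W$. Their product is $A$.

Invertible matrices are already covered. So assume $q=\lfloor\operatorname{rank}(A)/p\rfloor$ lies between $1$ and $m-1$. Take $\varphi=1$, giving $k=\lfloor m/2\rfloor+1$ cells. Order them so that $J=J_j$ has $q$ nodes, and put $B'=B_j$ and $B=B_{j+1}$.

**Step 1: general position.** Choose subspaces $V_-\subseteq\operatorname{im}A\subseteq V$ of dimensions $qp$ and $(q+1)p$. Multiplying by $T^{-1}$, for one invertible $T\in\mathcal L$, we can arrange that any $q$ block coordinates are coordinates on $V_-$, and any $q+1$ are coordinates on $V$.

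Indeed, each condition says that the complementary rows of $T^{\mathsf T}$ are injective on the annihilator of the subspace. Since $\mathcal L^{\mathsf T}=X\mathcal LX^{-1}$, Lemma A.1 shows that each holds for generic $T$. It now suffices to factor the new $A$ with $k+2$ factors.

Any $q$ rows of $A$ have full rank. Choose $S$ adapted to $A_J$ so that, in addition, the rows $x_c$ ($c\notin J$) complete any $q$ rows of $A$ to an invertible matrix.

Let $(V,A)$ vary nearby in the manifold
$$\mathcal E=\{(V,A):\dim V=(q+1)p,\ \operatorname{im}A\subseteq V\},$$
which is a vector bundle over a Grassmannian. We can parameterize $V$ smoothly by $(\xi_J,\zeta)$, with $\zeta$ of length $p$, so that for $u\notin J$
$$\xi_u=\sum_{c\in J}C_{uc}\xi_c+\theta_u\zeta,\qquad A_u=\sum_{c\in J}C_{uc}A_c+\theta_u\sum_{c\notin J}w_cx_c . \tag{6}$$
The second identity is arranged by adding a suitable linear function of $\xi_J$ to $\zeta$. Our choices make all $\theta_u$ and $C_{uc}$ invertible.

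**Step 2: the first $q$ rows.** For $a\in B$ put $\sigma_a=\theta_a^{-1}/(a-\nu)$, where $\nu$ is real and not a node. If $B$ is a pair, all but finitely many $\nu$ make $g_b(\sigma C)$ invertible on $B'$. Apply Lemma A.4 to $A_J$, and then Lemma A.3 to $B$.

Extend the resulting $H$ to all nodes, with identity columns outside $J$ and $H_{uc}=(d_u-d_c)K_{uc}$ for $u\notin J$, $c\in J$. The new generators $d_u$ are chosen in Step 4. Put
$$y=L^{-1}A_J,\qquad E_{uc}=(CL)_{uc}-H_{uc}\quad(u\notin J,\ c\in J).$$
Then $H^{-1}V$ and $H^{-1}A$ satisfy (6) with $E$ in place of $C$. Moreover, $[y;x]$ has a factorization as in Lemma A.4.

**Step 3: a singular factor.** The matrix
$$R_{uv}=\frac{v}{(u-\nu)(v-\nu)}I_p$$
has rank $p$ and lies in $\mathcal L$, with generators $-I/(u-\nu)$. If $B$ is a pair, then $g_c(R)$, computed from the rows $B$, is a nonzero scalar.

Define a diagonal $\Delta$ and blocks $f_c$ as follows, where $a\in B$.

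- For $c\notin J$, put $\Delta_c=(c-\nu)w_c/c$ and $f_c=0$.
- For $b\in B'$, put $\Delta_b=I$ and $f_b=-\sigma_aE^\circ_{ab}$.
- For $c\in J\setminus B'$, put $\Delta_c=g_c(R)^{-1}g_c(\sigma E)$ if $B$ is a pair, and $\Delta_c=I$ otherwise. Put $f_c=R^\circ_{ac}-\sigma_aE^\circ_{ac}\Delta_c^{-1}$.

By Lemma A.3, these blocks are well defined and independent of $a$. Define $G\in\mathcal G_0(B,B')$ by
$$G_{ac}=R_{ac}-f_cK_{ac}\ \ (c\notin B'),\qquad G_{ab}=-f_bK_{ab}\ \ (b\in B'),\qquad G_{cc}=\Delta_c^{-1}\ \ (c\in J), \tag{7}$$
where $G_{aa}=R_{aa}$ and all other blocks vanish.

Then $\sigma^{-1}G\Delta[y;x]$ agrees with $H^{-1}A$ in the rows $J\cup B$ and is zero elsewhere. The image of $\sigma^{-1}G$ is $H^{-1}V$ with the coordinates outside $J\cup B$ set to zero.

**Step 4: the dependent rows.** For $u\notin J\cup B$ put $\kappa_u=\sum_{b\in B}K_{ub}$. This is nonzero because $\operatorname{Re}K_{ub}=-1/2$. For $l\ge j+2$, define a $B_l$-row operation by
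$$E^{(l)}_{ub}=\theta_u\theta_b^{-1}K_{ub}/\kappa_u\quad(b\in B),\qquad E^{(l)}_{uc}=E_{uc}-\sum_{b\in B}E^{(l)}_{ub}E_{bc}\quad(c\in J),$$
with zeros elsewhere in the rows $B_l$. These operations restore the missing coordinates of $H^{-1}V$.

If $B_l$ is a singleton, Lemma 3.3 applies directly. If $B_l=\{u,\bar u\}$, use the multipliers
$$\sigma_u=\alpha\kappa_u\theta_u^{-1},\qquad\sigma_{\bar u}=\bar\alpha\kappa_{\bar u}\theta_{\bar u}^{-1},$$
with $\alpha=1$ for $l=j+2$ and $\alpha=\mathrm i$ otherwise. We check $g_c=g_c(\sigma E^{(l)})$ in each column.

- On $B$, it is zero for $l=j+2$ and equals $2\theta_c^{-1}$ otherwise.
- On $J$, choose $d_u=\mathrm i\tau\sigma_u^{-1}$ and $d_{\bar u}=-\mathrm i\tau\sigma_{\bar u}^{-1}$. Then $g_c=-2\tau I+O(1)$ is invertible for a fixed large $\tau$.
- On $B_{l-1}$, it is zero.
- In the remaining columns, add $\mathrm i\eta\sigma_u^{-1}K_{uc}$ and $-\mathrm i\eta\sigma_{\bar u}^{-1}K_{\bar uc}$ to the off-diagonal blocks of the two rows. Then $g_c$ is $\eta I$ or $2\eta I$.

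Thus Lemma 3.3 applies after an $O(\eta)$ perturbation.

Also $H=H_\eta D_\eta+O(\eta)$. Here $D_\eta$ lives outside $J\cup B_k$ with value $\eta I$, and $H_\eta\in\mathcal H(B_k)$ has the generators of $H$ and the diagonal of $HD_\eta^{-1}$.

We have approximated $A$ uniformly by products of the form in Lemma A.2. The image of the left part of the product, through $G$, converges uniformly to $V$. Absorption does not change that image. It also preserves the shape (7), changing only the $f_b$ and the invertible diagonal blocks on $J$.

**Step 5: keeping the rank exact.** Fix a small $\eta$. In the proof of Lemma 3.2, the approximant to $G$ may be taken to be
$$L_{j+1}=\varepsilon_{j+1}R+\sum_{c\in J}\Lambda_c .$$
Here $\Lambda_c\in\mathcal L$ has generator $d$ and diagonal block $\lambda$ at $c$, with its other generators and diagonal blocks zero, where
$$(d,\lambda)=\begin{cases}(\varepsilon_{j+1}f_c,\ G_{cc}),&c\in J\setminus B',\\ (\varepsilon_{j+1}f_c/\varepsilon_j,\ G_{cc}/\varepsilon_j),&c\in B'.\end{cases}$$
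The same computation as before gives $D_{j+1}^{-1}L_{j+1}D_j\to G$.

Put $\mu=-c\,d\lambda^{-1}$ and $\psi_c=I$, and put $\psi_u=\mu((u-c)I+\mu)^{-1}$ for $u\ne c$. Replace $\Lambda_c$ by the matrix with blocks
$$(v/c)\,\psi_u\psi_v\lambda .$$
It has rank $p$. Since $(\psi_v-\psi_u)\mu=(u-v)\psi_u\psi_v$, it belongs to $\mathcal L$, with generators $\psi_ud$. It differs from $\Lambda_c$ by
$$O(\|\mu\|\,\|d\|)=O(\varepsilon_{j+1}^2/\varepsilon_j)=o(\varepsilon_{j+1}).$$
The normalized limit is therefore unchanged, and now $\operatorname{rank}L_{j+1}\le(q+1)p$.

Let $A'$ be the resulting product of $k+2$ members of $\mathcal L$, and let $V'=\operatorname{im}(L_{k+1}\cdots L_{j+1})$. The matrix $L_{k+1}\cdots L_{j+1}D_j$ has rank at most $(q+1)p$, and its limit has exactly that rank. Hence, for small $\varepsilon$, the pair $(V',A')$ lies in $\mathcal E$ and depends continuously on $(V,A)$.

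These pairs approximate $(V,A)$ uniformly. Lemma 3.4, applied on $\mathcal E$, gives an exact factorization. Including $T$, its length is $k+3=\lfloor m/2\rfloor+4$. ∎

### A.6 Proof of Proposition 4.2

For $r\le\lfloor m/2\rfloor$, a chain has $r(2m-1)p^2<n^2$ parameters. Its products therefore lie in a proper algebraic subset.

For the second assertion, take
$$A_0=\begin{pmatrix}-1&0&-1\\0&5&0\\2&0&-4\end{pmatrix}.$$
Its eigenvalues $\lambda_l$ are $-2,5,-3$, with eigenvectors $u_l=(1,0,1),(0,1,0),(1,0,2)$. The dual basis is $w_l=(2,0,-1),(0,1,0),(-1,0,1)$. These data stay real and vary continuously for real $A$ near $A_0$.

Suppose such an $A$ is a product of two real Toeplitz matrices. Inserting the reversal matrix twice gives $A=H_1H_2$ with real Hankel factors. Both factors are symmetric, so $AH_1=H_1A^{\mathsf T}$. As the eigenvalues are distinct,
$$H_1=\sum_l t_lu_lu_l^{\mathsf T},\qquad H_2=\sum_l(\lambda_l/t_l)w_lw_l^{\mathsf T}$$
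with real $t_l\ne0$.

Put $\chi(v)=v_1v_3-v_2^2$, $s_l=t_l\chi(u_l)\ne0$ and $c_l=\lambda_l\chi(u_l)\chi(w_l)$. The Hankel conditions give $\sum s_l=0$ and $\sum c_l/s_l=0$. Eliminating $s_3$ yields
$$c_2s_1^2+(c_1+c_2-c_3)s_1s_2+c_1s_2^2=0 .$$
At $A_0$ we have $c=(4,5,6)$, and the form is $5s_1^2+3s_1s_2+4s_2^2$. It is positive definite there and nearby, a contradiction. ∎

## B Limitations

We do not determine the exact worst-case length. For odd $m$, apart from $m=3$ and $p=1$, the least length that suffices for generic real matrices remains either $(m+1)/2$ or $(m+3)/2$.

The factors arise from degenerations and may be badly conditioned. The results concern representability and do not show that gradient descent finds these factorizations.
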